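\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\Fc}{\mathbb{F}_{\textup{cap}}}
\newcommand{\nc}{n_{\textup{capt}}}
\newcommand{\nes}{n_{\textup{esc}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\LARGE\bf An Erlang Loss Formula for Guarding a Circle with Vehicles Confined to Its Perimeter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many vehicles are needed to guard a circle of radius $\rho$ against radially incoming targets. Targets appear uniformly on a concentric circle of radius $D$, as a Poisson process of rate $\lambda$, and travel at speed $v$. The $k$ vehicles have unit speed and are confined to the perimeter. We first find the optimal capture fraction over non-causal policies, for every $k$ and $\lambda$. It equals $\frac{d}{da}\log\det[I_{i-j}(2\sqrt a)]_{i,j=1}^k$, where $a=\pi\lambda\rho$ and the $I_n$ are modified Bessel functions. The proof identifies the optimum with the throughput of a loss system whose state is a pair of Young tableaux. We then turn to causal policies. If $D-\rho>v\pi\rho$, the escape fraction of a Look-Ahead policy is at most $(1-\frac{v\pi\rho}{D-\rho})^{-1}$ times the optimal one. Under the same condition it is asymptotically optimal as $\lambda\to0$ with $k$ fixed, and as $\lambda\to\infty$ with $k=2\sqrt a+(z+o(1))a^{1/6}$. In the second case it is asymptotic to $a^{-2/3}F_2'(z)/F_2(z)$, where $F_2$ is the Tracy--Widom distribution function. Finally, for any fixed $D>\rho$, another causal policy attains the optimal capture fraction to leading order as $\lambda\to\infty$, uniformly in $k$.
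\end{abstract}

\section{Introduction}

In a dynamic boundary guarding problem, vehicles must intercept targets that are revealed over time, before the targets cross a boundary. Someone who designs such a system needs to know what fraction of the targets a fleet of a given size must lose. For a telephone exchange, the corresponding question is answered by Erlang's loss formula. For a fleet of vehicles one would not expect a formula, because the time spent on a target depends on the route, and the route solves a combinatorial optimization problem. This paper shows that there is one when the boundary is a circle and the vehicles move along it.

\subsection{Related Work}

Bajaj and Bopardikar~\cite{BB} introduced the problem of radially incoming targets (RIT) for one vehicle, following the work of Smith, Bopardikar and Bullo~\cite{SBB} on a straight boundary. They define two policies that keep the vehicle on the perimeter: a Look-Ahead (LA) policy and a non-causal benchmark (NCLA). For $D-\rho\ge v\pi\rho$ and $a=\pi\lambda\rho$, their bounds on the capture fraction are
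\begin{align}
\Fc(\textup{LA})&\ge\Big(1-\frac{v\pi\rho}{D-\rho}\Big)\Fc(\textup{NCLA}),\label{eq:old1}\\
\Fc(\textup{LA})&\ge\big(\sqrt{\pi a}\,\erf(\sqrt a)+e^{-a}\big)^{-1}.\label{eq:old2}
\end{align}
They evaluate the benchmark itself by simulation. For teams, Adler et al.~\cite{Adler} give algorithms that find an optimal plan and a smallest sufficient team for a given list of attacks, and they simulate random lists. Vijay et al.~\cite{CARE} study communication-free teams on a circle under Poisson arrivals. Worst-case arrivals are treated in~\cite{Cone}.

For one vehicle, the benchmark is a longest-chain problem for Poisson points on a cylinder. This is equivalent to polynuclear growth on a ring (see~\cite{PS} for the correspondence), whose growth rate was found by Bennett et al.~\cite{BBLT} and by Goldenfeld~\cite{Gold}. The case $k=1$ of our formula is their result in other terms. We have not found the formula for $k\ge2$ in the literature.

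The closest mathematical work is that of Imamura, Mucciconi and Sasamoto~\cite{IMS}. They extend Greene's theorem to disjoint paths on a discrete cylinder with finitely supported weights, and relate it to $q$-Whittaker polynomials. Toeplitz determinants occur in $q\to1$ limits of $q$-Whittaker processes~\cite{BCF}, so their theory may offer another route to our formula. We do not use it. De Luca and Le Doussal~\cite{DLD} treat two non-crossing continuum polymers on a cylinder by the replica method. Our Lemma~\ref{lem:replace} is a form of the known principle that the Robinson--Schensted correspondence preserves multi-path passage values; see~\cite{DNV}.

\subsection{Contributions}

All results concern $k$ centrally coordinated vehicles that stay on the perimeter.

First, we show that the optimal non-causal capture fraction is
\begin{equation}\label{eq:main}
c_k(a):=\frac{Z_k'(a)}{Z_k(a)},\quad Z_k(a):=\det\big[I_{i-j}(2\sqrt a)\big]_{i,j=1}^{k}.
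\end{equation}
Erlang's formula for the fraction of calls carried by $k$ lines under load $a$ has the same form, with $\sum_{n\le k}a^n/n!$ in place of $Z_k$. The proof explains the resemblance. We construct a loss system with unit holding times which, on every realization, admits exactly as many targets as an optimal fleet captures. Its stationary law is a conditioned Poisson process.

Second, for $D-\rho>v\pi\rho$, we show that the factor in \eqref{eq:old1} controls the \emph{escape} fraction of a $k$-vehicle LA policy. Unlike \eqref{eq:old1}, this guarantee stays informative when escapes are rare. As $\lambda\to0$, the policy achieves the optimal escape fraction $(1+o(1))\,a^k/(k!\,(k+1)!)$.

Third, we determine the optimal causal performance as $\lambda\to\infty$. A fleet of about $2\sqrt a$ vehicles is necessary and sufficient to capture almost all targets. With $za^{1/6}$ further vehicles and $D-\rho>v\pi\rho$, the optimal escape fraction is asymptotic to $a^{-2/3}F_2'(z)/F_2(z)$, and LA attains it. The safety margin therefore scales as the cube root of the fleet size. In Erlang's model it scales as the square root~\cite{Jag}.

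\subsection{Organization}

Section~\ref{sec:problem} gives the model and the classical results that we use. Section~\ref{sec:upper} proves the exact formula. Sections~\ref{sec:low} and~\ref{sec:high} analyze causal policies at low and high arrival rates. Section~\ref{sec:num} evaluates the formula, and Section~\ref{sec:conc} lists what remains open.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

\subsection{Mathematical Modeling and Problem Statement}

From time $0$ on, targets appear on the circle of radius $D$ at the times of a Poisson process of rate $\lambda>0$, at independent uniform angles. They move toward the center at speed $v>0$. There are $k\ge1$ vehicles on the perimeter, which is the concentric circle of radius $\rho<D$. They move along it at speed at most one and may pass each other. A target is \emph{captured} if a vehicle is at its location when it reaches the perimeter. Otherwise it \emph{escapes}. Set
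\[
h:=\pi\rho,\qquad a:=\lambda h,\qquad H:=(D-\rho)/v .
\]
Thus $h$ is the duration of half a lap and $H$ is the warning time.

We identify a target with the pair $(t,x)$, where $t$ is the \emph{hit time} at which it reaches the perimeter and $x\in\mathbb{R}/2h\mathbb{Z}$ is the arc-length position at which it does so. Let $\Pi$ be a Poisson process of intensity $\lambda/(2h)$ on $\mathbb{R}\times(\mathbb{R}/2h\mathbb{Z})$, and let $\Pi_I$ be its points with hit times in $I$. The actual targets are $\Pi_{(H,\infty)}$.

\emph{Causal Policy:} The motion at time $t$ depends only on the targets that have appeared so far, that is, those with hit times at most $t+H$. The policy may use a clock and stored plans.

\emph{Non-causal Policy:} The motion may depend on all targets.

\emph{Problem Statement:} Let $\nc(t)$ and $\nes(t)$ count the captures and escapes up to time $t$. As in~\cite{BB}, we seek to maximize
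\[
\Fc(\mathcal P):=\limsup_{t\to\infty}\E\Big[\frac{\nc(t)}{\nc(t)+\nes(t)}\Big],
\]
where $0/0:=0$. We call $1-\Fc(\mathcal P)$ the \emph{escape fraction}. Since $(\nc(t)+\nes(t))/(\lambda t)\to1$ in $L^1$,
\begin{equation}\label{eq:rate}
\Fc(\mathcal P)=\limsup_{t\to\infty}\frac{\E[\nc(t)]}{\lambda t}.
\end{equation}

\subsection{Preliminary Results}

\subsubsection{Chains and conflicts}
Write $(t,x)\preceq(t',x')$ if $t'-t$ is at least the arc distance between $x$ and $x'$. This is a partial order. A vehicle with a suitable starting point can capture a finite set of targets if and only if the set is a chain.

\begin{definition}
A \emph{conflict} is a set of $k+1$ pairwise incomparable targets. A finite set is \emph{feasible} if it contains no conflict. For a finite set $X$, let $G(X)$ be the largest size of a feasible subset of $X$.
\end{definition}

By Dilworth's theorem~\cite{Dil}, a finite partially ordered set is a union of $k$ chains if and only if it has no antichain of size $k+1$. Hence $G(X)$ is the largest number of targets in $X$ that $k$ vehicles with free starting points can capture. Arc distances are at most $h$, so the hit times in a conflict differ by less than $h$.

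\subsubsection{Young tableaux}
We call the first coordinate of a point in the plane its \emph{stamp} and the second its \emph{label}. A finite set is \emph{generic} if its stamps are distinct and its labels are distinct. A subset is \emph{increasing} or \emph{decreasing} if its labels are so when listed in order of stamps.

A tableau is a Young diagram filled with distinct real numbers that increase along rows and down columns. To \emph{insert} $w$, put it in place of the smallest larger entry of the first row, insert the displaced entry into the second row, and so on. The process stops when there is no larger entry, and the current number is then appended to that row. Inserting the labels of a generic set $X$ in order of stamps gives a tableau $P(X)$. Writing each stamp in the cell created at its step gives a tableau $Q(X)$.

\begin{lemma}[Robinson--Schensted~\cite{Sagan,Greene}]\label{lem:RS}\mbox{}
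\begin{enumerate}
\item[(a)] For given sets of $n$ stamps and $n$ labels, the map $X\mapsto(P(X),Q(X))$ is a bijection onto the pairs of tableaux of equal shape with these entries. For each tableau and each of its corner cells, exactly one insertion produces that tableau by creating that cell.
\item[(b)] The number of rows is the largest size of a decreasing subset of $X$. The number of cells in the first $k$ rows is the largest size of a union of $k$ increasing subsets.
\item[(c)] Exchanging stamps and labels exchanges $P$ and $Q$.
\item[(d)] Adding a point whose stamp is smaller than all others increases the number of rows if and only if its label exceeds every entry in the first column of $P(X)$.
\end{enumerate}
\end{lemma}

Part (d) holds because prepending a letter to a word acts on $P$ by column insertion.

\subsubsection{Longest increasing subsets}
Let $N_k(n)$ count the permutations of $n$ letters that have no decreasing subsequence of length $k+1$. Let $L(a)$ be the largest size of an increasing subset of a homogeneous Poisson process, with $a$ points on average, in an axis-parallel rectangle.

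\begin{lemma}[Classical results]\label{lem:classical}\mbox{}
\begin{enumerate}
\item[(a)] (Gessel~\cite{Gessel})
\[
Z_k(a)=\sum_{n\ge0}\frac{N_k(n)\,a^n}{(n!)^2}=e^a\,\Prob[L(a)\le k].
\]
\item[(b)] (Vershik and Kerov; see~\cite{Romik}) $\E[L(a)]\le2\sqrt a$.
\item[(c)] (Gross and Witten~\cite{GW}; proved by Johansson~\cite{Joh}) For $\gamma>0$, we have $k^{-2}\log Z_k(\gamma^2k^2/4)\to f(\gamma)$ as $k\to\infty$. Here $f(\gamma)=\gamma^2/4$ for $\gamma\le1$, and $f(\gamma)=\gamma-\frac34-\frac12\log\gamma$ for $\gamma\ge1$.
\item[(d)] (Baik, Deift and Johansson~\cite{BDJ}) If $a\to\infty$ and $(k-2\sqrt a)/a^{1/6}\to z\in\mathbb{R}$, then $\Prob[L(a)\le k]\to F_2(z)$. The Tracy--Widom distribution function $F_2$ is smooth and positive.
\end{enumerate}
\end{lemma}

We also use the following fact. If differentiable convex functions converge pointwise on an open interval to a differentiable function, then their derivatives converge locally uniformly~\cite[Theorem 25.7]{Rock}.

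\subsubsection{Concentration}
\begin{lemma}[Exponential moments]\label{lem:conc}
Let $\mathcal H$ be a measurable family of finite sets that contains $\emptyset$ and is closed under taking subsets. Let $V$ be the largest size of a member of $\mathcal H$ contained in a Poisson process with finite, non-atomic intensity. Then, for $\theta\ge0$,
\[
\E[e^{\theta V}]\le\exp\big((e^\theta-1)\E[V]\big).
\]
\end{lemma}
\begin{proof}
Let $m$ be the mean number of points. Replace the process by $n$ independent slots, each holding a random point with probability $m/n$. For this model, the claim is the inequality of Boucheron, Lugosi and Massart for configuration functions~\cite{BLM}. As $n\to\infty$, the model converges to the Poisson process in total variation. Both expectations converge, because $V$ is at most the number of points, whose exponential moments are bounded in $n$.
\end{proof}

\section{An Exact Policy-independent Upper Bound}\label{sec:upper}

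In this section we change coordinates, describe a loss system that computes $G$, and find its stationary law.

For a target $(t,x)$, choose the real representative of $x$ for which $w:=(t-x)/(2h)$ lies in $[0,1)$, and put $u:=(t+x)/(2h)$. We regard $u$ as the stamp of the target and $w$ as its label. Note that $t=h(u+w)$.

\begin{lemma}[Change of coordinates]\label{lem:coord}
In these coordinates, $\Pi$ is a Poisson process of intensity $a$ on $\mathbb{R}\times[0,1)$, and $(u,w)\preceq(u',w')$ if and only if
\begin{equation}\label{eq:order}
(u\le u'\text{ and }w\le w')\quad\text{or}\quad u+1\le u'.
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $dt\,dx=2h^2\,du\,dw$. The order relation says that $t'-t\ge|x'-x-2hj|$ for some integer $j$. Equivalently, $u'-u\ge j$ and $w'-w\ge-j$. Since $|w'-w|<1$, the second inequality fails for $j<0$ and holds for $j\ge1$.
\end{proof}

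A \emph{window} is a set of the form $(s-1,s]\times[0,1)$. By \eqref{eq:order}, the chains of a generic subset of a window are its increasing subsets, and the antichains are its decreasing subsets. Such a set is therefore feasible exactly when its tableaux have at most $k$ rows. The next lemma says that the first $k$ rows contain everything that matters for the future.

\begin{lemma}[Replacement]\label{lem:replace}
Let $X$ and $X'$ be generic subsets of $(s-1,s]\times[0,1)$. Suppose that $P(X)$ and $P(X')$ have the same first $k$ rows, and that so do $Q(X)$ and $Q(X')$. Then $G(X\cup Y)=G(X'\cup Y)$ for every finite $Y\subset(s,\infty)\times[0,1)$.
\end{lemma}
\begin{proof}
Call a set of the form $\{\text{stamp}\le\xi\}$ or $\{\text{label}\le\xi\}$ a \emph{half-plane}. For half-planes $R_1,\dots,R_k$, let $g_X(R_1,\dots,R_k)$ be the largest size of a union $A_1\cup\dots\cup A_k$ in which each $A_i\subset X\cap R_i$ is increasing.

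No point of $Y$ precedes a point of $X$. Let $A\subset X$ and $C\subset Y$ be chains, and let $(u,w)$ be the first point of $C$. Apply \eqref{eq:order} to the last point of $A$. It shows that $A\cup C$ is a chain if and only if $A$ lies in $\{\text{label}\le w\}$ or $A$ lies in $\{\text{stamp}\le u-1\}$. Hence
\[
G(X\cup Y)=\max\big\{|C_1\cup\dots\cup C_k|+g_X(R_1,\dots,R_k)\big\}.
\]
The maximum is over chains $C_i\subset Y$ and over the two choices of $R_i$ given by the first point of $C_i$. If $C_i$ is empty, we take $R_i=\{\text{label}\le1\}$. It suffices to prove that $g_X=g_{X'}$.

Fix $R_1,\dots,R_k$, with thresholds $\xi_i$. After increasing the thresholds slightly, we may assume that they are distinct and differ from all coordinates in $X\cup X'$. Renumber so that $R_1,\dots,R_r$ restrict the stamp, with $\xi_1<\dots<\xi_r$, and the others restrict the label, with $\xi_{r+1}>\dots>\xi_k$. Take $K$ larger than all thresholds and all coordinates in $X\cup X'$. In the ordinary plane, put
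\[
q_i=\begin{cases}(\xi_i,\;K+k-i),& i\le r,\\ (K+i,\;\xi_i),& i>r.\end{cases}
\]
These $k$ points form a decreasing set. A point of $X\cup X'$ forms an increasing pair with $q_i$ exactly when it lies in $R_i$. Replace each $q_i$ by an increasing cluster of $m>|X|+|X'|$ points, so close to $q_i$ that all coordinate comparisons with other points are preserved. Let $U$ be the union of the clusters.

An increasing subset of $X\cup U$ meets at most one cluster. A union of $k$ increasing subsets that misses a cluster has fewer than $km$ points. So the largest such union has size
\[
km+g_X(R_1,\dots,R_k).
\]
By Lemma~\ref{lem:RS}(b), this is the number of cells in the first $k$ rows of $P(X\cup U)$. The same holds with $X'$ in place of $X$.

Adding a point whose stamp exceeds all present stamps is a single insertion. The first $k$ rows of the new pair of tableaux then depend only on that point and on the first $k$ rows of the old pair. By Lemma~\ref{lem:RS}(c), this is also true when the added point has a label exceeding all present labels. We can add all of $U$ by steps of these two kinds: first the clusters with $i>r$ in order of stamps, then the others in order of labels. Therefore $P(X\cup U)$ and $P(X'\cup U)$ have the same first $k$ rows, and $g_X=g_{X'}$.
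\end{proof}

Algorithm~\ref{algo:queue} defines the loss system. It reads the targets in order of stamps. Its state $X_s$ at stamp $s$ is a feasible subset of $(s-1,s]\times[0,1)$.

\begin{algorithm}
\DontPrintSemicolon
Delete each point $(u,w)$ of the state $X$ when the current stamp reaches $u+1$.\;
When a target $y$ is read:\;
\eIf{$X\cup\{y\}$ is feasible}{
\emph{Admit} $y$: replace $X$ by $X\cup\{y\}$.\;}{
\emph{Block} $y$: delete row $k+1$ from $P(X\cup\{y\})$ and from $Q(X\cup\{y\})$.\;
Replace $X$ by the set that has the resulting pair of tableaux.\;}
\caption{Tableau loss system}\label{algo:queue}
\end{algorithm}

When $y$ is blocked, row $k+1$ consists of the single cell that $y$ created. Blocking therefore leaves $Q(X)$ unchanged, and with it the set of stamps in the state. Each admitted stamp stays for exactly one unit.

The system is a counting device, and its points need not be real targets. For example, let $k=1$, $X=\{(0,0.5)\}$ and $y=(0.3,0.2)$. Then $y$ is blocked and the state becomes $\{(0,0.2)\}$. This point precedes a later target exactly when one of the two real targets does, so the choice between them has been postponed.

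\begin{lemma}[The loss system computes $G$]\label{lem:path}
Start the system at stamp $s_0$ from a feasible set $X\subset(s_0-1,s_0]\times[0,1)$. Let it read a finite set $Y$ with stamps greater than $s_0$, where $X\cup Y$ is generic. If it admits $A$ targets, then $G(X\cup Y)=|X|+A$.
\end{lemma}
\begin{proof}
We use induction on $|Y|$. The case $Y=\emptyset$ is clear. Otherwise, let $y\in Y$ have the smallest stamp, say $s$. Let $O$ be the set of points of $X$ with stamps at most $s-1$, and let $\tilde X=X\setminus O$.

Every point of $O$ precedes every point of $Y$. A conflict in $X\cup Y$ that meets $O$ would thus lie in $X$, which is feasible. So no conflict meets $O$, and
\[
G(X\cup Y)=|O|+G(\tilde X\cup Y).
\]
If $y$ is admitted, apply the induction hypothesis to $\tilde X\cup\{y\}$ and $Y\setminus\{y\}$. If $y$ is blocked, let $X'$ be the new state. Then $|X'|=|\tilde X|$, and Lemma~\ref{lem:replace}, applied to $\tilde X\cup\{y\}$ and $X'$, gives
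\[
G(\tilde X\cup Y)=G\big(X'\cup(Y\setminus\{y\})\big).
\]
Now apply the induction hypothesis to $X'$ and $Y\setminus\{y\}$.
\end{proof}

For a half-open interval $J$ of length at most one, define a measure $\nu_J$ on the feasible subsets of $J\times[0,1)$ by
\[
\nu_J(\mathcal A)=\sum_{n\ge0}\frac{a^n}{n!}\operatorname{Leb}\big\{(p_1,\dots,p_n):\{p_1,\dots,p_n\}\in\mathcal A\big\}.
\]
A set of $n$ independent uniform points in a window is feasible with probability $N_k(n)/n!$. By Lemma~\ref{lem:classical}(a),
\[
\mu_s:=\nu_{(s-1,s]}/Z_k(a)
\]
is a probability measure, under which the mean number of points is $a\,c_k(a)$. It is the law of a Poisson process in the window, conditioned to be feasible.

\begin{lemma}[Stationary law]\label{lem:stat}
Let $X_0$ have law $\mu_0$ and be independent of $\Pi$. Let the system read the points of $\Pi$ with positive stamps. Then $X_s$ has law $\mu_s$ for every $s\ge0$.
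\end{lemma}
\begin{proof}
All sets that occur are almost surely generic. For a feasible set $X$ in a window, let $\beta(X)$ be the first entry in row $k$ of $P(X)$. If there is no such row, let $\beta(X)=1$.

Start from the measure $\nu_{(-1,0]}$ and run the system up to a small stamp $\epsilon$. Put $J=(\epsilon-1,0]$. The measure $\nu_{(-1,0]}$ is at most $e^a$ times a Poisson law. Hence the histories with two or more events, counting both deletions and arrivals, have mass $O(\epsilon^2)$. The remaining histories contribute the following measures to the distribution of $X_\epsilon$, up to $O(\epsilon^2)$ in total variation.

\emph{(i) No event.} The contribution is $(1-a\epsilon)\,\nu_J(dX)$.

\emph{(ii) One deletion.} The initial state was $X\cup\{(u,w)\}$, with $u\in(-1,\epsilon-1]$ and $X\subset J\times[0,1)$. By Lemma~\ref{lem:RS}(d), this set is feasible if and only if $X$ is feasible and $w<\beta(X)$. The contribution is $a\epsilon\,\beta(X)\,\nu_J(dX)$.

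\emph{(iii) One blocked arrival.} Let $w$ be its label, $X$ the old state, $X'$ the new state, and $w'$ the label deleted from row $k+1$. The pair $(X',w')$ does not depend on the stamp of the arrival. Placing $w'$ in row $k+1$ below $P(X')$ gives a tableau exactly when $w'>\beta(X')$. Also $Q(X')=Q(X)$. By Lemma~\ref{lem:RS}(a), the map $(X,w)\mapsto(X',w')$ is therefore a bijection from the blocked pairs onto the pairs with $X'$ feasible and $w'>\beta(X')$.

This map keeps the set of $|X|$ stamps and the set of all $|X|+1$ labels. Given these two sets, the measure $\nu_J(dX)\,dw$ gives equal weight to the finitely many pairs $(X,w)$ with $X$ feasible. So the bijection preserves this measure. Integrating over $w'$ gives the contribution $a\epsilon\,(1-\beta(X))\,\nu_J(dX)$.

\emph{(iv) One admitted arrival.} The contribution is the restriction of $\nu_{(\epsilon-1,\epsilon]}$ to sets with exactly one stamp in $(0,\epsilon]$.

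The contributions (i)--(iii) add up to $\nu_J$, which is the restriction of $\nu_{(\epsilon-1,\epsilon]}$ to sets with no stamp in $(0,\epsilon]$. Sets with two or more such stamps have mass $O(\epsilon^2)$. Thus the law of $X_\epsilon$ is within $O(\epsilon^2)$ of $\mu_\epsilon$.

The system is Markov and commutes with shifts of the stamps, and Markov kernels do not increase total variation distance. Taking $n$ steps of size $s/n$, we find that the law of $X_s$ is within $O(s^2/n)$ of $\mu_s$. Let $n\to\infty$.
\end{proof}

We make the NCLA benchmark precise on an infinite horizon as follows. Divide time into blocks of lengths $h+1,h+2,\dots$. In each block, compute $k$ chains that cover as many as possible of the targets hitting after its first $h$ time units. Spend those $h$ time units moving to the starting points of the chains, and then follow the chains.

\begin{theorem}[Optimal capture fraction]\label{thm:main}
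For every $k\ge1$ and all parameter values, every causal or non-causal policy $\mathcal P$ for $k$ vehicles on the perimeter satisfies
\[
\Fc(\mathcal P)\le\Fc(\textup{NCLA})=c_k(a),
\]
where $c_k$ is given by \eqref{eq:main} and $a=\pi\lambda\rho$. Moreover, $\E[G(\Pi_{(0,T]})]/(\lambda T)\to c_k(a)$ as $T\to\infty$, and every bounded time interval $I$ satisfies
\begin{equation}\label{eq:sub}
\E[G(\Pi_I)]\ge\lambda|I|\,c_k(a).
\end{equation}
\end{theorem}
\begin{proof}
Run the system as in Lemma~\ref{lem:stat}. For an integer $n\ge1$, let $Y_n$ be the set of points of $\Pi$ with stamps in $(0,n]$, and let $A_n$ be the number of them that are admitted. The stamps of $X_j$ are exactly those admitted during $(j-1,j]$. Hence
\[
\E[A_n]=\sum_{j=1}^n\E|X_j|=n\,a\,c_k(a).
\]
Clearly $G(Y_n)\le G(X_0\cup Y_n)\le|X_0|+G(Y_n)$. With Lemma~\ref{lem:path}, this gives $A_n\le G(Y_n)\le A_n+|X_0|$, and so
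\[
n\,a\,c_k(a)\le\E[G(Y_n)]\le(n+1)\,a\,c_k(a).
\]
Since $t=h(u+w)$, the set $\Pi_{(0,T]}$ contains all points with stamps in $(0,T/h-1]$, and only points with stamps in $(-1,T/h]$. The limit follows.

Splitting an interval of length $n|I|$ into $n$ equal parts gives $\E[G(\Pi_{(0,n|I|]})]\le n\,\E[G(\Pi_I)]$. Letting $n\to\infty$ proves \eqref{eq:sub}.

Every policy has $\nc(T)\le G(\Pi_{(0,T]})$, so \eqref{eq:rate} gives $\Fc(\mathcal P)\le c_k(a)$. By \eqref{eq:sub}, NCLA captures on average at least $\lambda j\,c_k(a)$ targets in its block of length $h+j$, once that block starts after time $H$. It therefore attains $c_k(a)$.
\end{proof}

From now on, $B_k(a):=1-c_k(a)$ denotes the optimal escape fraction.

\section{Low Arrival Rate of Targets}\label{sec:low}

In this section we assume that $H>h$, that is, $D-\rho>v\pi\rho$, and we put $\Delta:=H-h$. The bounds below hold for all $\lambda$. They are most useful when the arrival rate is low relative to the size of the fleet.

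\subsection{Look-Ahead (LA) policy}

Algorithm~\ref{algo:LA} is the LA policy of~\cite{BB,SBB} with $k$ vehicles and a fixed replanning period. Its plan is the solution of a minimum-cost flow problem on the reachability graph. Ties may be broken by any measurable rule.

\begin{algorithm}
\DontPrintSemicolon
\For{$j=0,1,2,\dots$}{
At time $t_j=j\Delta$, compute $k$ paths from the current vehicle positions that capture as many outstanding targets as possible.\;
Follow these paths until time $t_{j+1}$.\;}
\caption{Look-Ahead (LA) policy}\label{algo:LA}
\end{algorithm}

The last $h$ time units of each plan are left open to revision. The next lemma shows why this is enough.

\begin{lemma}[Half a lap suffices]\label{lem:half}
Let the vehicles be at $x_1,\dots,x_k$ at time $t$, and let $S$ be a feasible set of targets with later hit times. If the vehicles can capture all targets of $S$ with hit times at most $t+h$, then they can capture all of $S$.
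\end{lemma}
\begin{proof}
Adjoin to $S$ pairwise incomparable minimal elements $o_1,\dots,o_k$, with $o_i\preceq p$ if and only if $(t,x_i)\preceq p$. The vehicles can capture $S'\subset S$ exactly when $S'\cup\{o_1,\dots,o_k\}$ is a union of $k$ chains.

An antichain that contains no $o_i$ has size at most $k$, because $S$ is feasible. An antichain that contains some $o_i$ has no target later than $t+h$, so it has size at most $k$ by the hypothesis. Dilworth's theorem completes the proof.
\end{proof}

\begin{lemma}[Escapes under LA]\label{lem:tau}
Let $\tau$ be the smallest size of a set that meets every conflict of $\Pi$ whose last hit time lies in $(0,\Delta]$. Then
\[
1-\Fc(\textup{LA})\le\frac{\E[\tau]}{\lambda\Delta}.
\]
\end{lemma}
\begin{proof}
Plan $j$ concerns the targets with hit times in $(t_j,t_j+H]$. Among those that it abandons, let $e_j$ count the ones with hit times at most $t_{j+1}$, and let $r_j$ count the rest. Then $e_j$ is the number of escapes in $(t_j,t_{j+1}]$, and $e_0=r_0=0$.

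Let $j\ge1$. Since $t_{j-1}+H=t_j+h$, the targets that are new to plan $j$ have hit times in $(t_j+h,t_j+H]$. This interval has length $\Delta$. Choose a smallest set that meets every conflict of $\Pi$ whose last hit time lies in it. The size $\tau_j$ of this set has the same law as $\tau$.

From the targets outstanding at $t_j$, remove this set and the $r_{j-1}$ targets abandoned by plan $j-1$. Call the remainder $S$. By construction, no conflict in $S$ contains a new target. The targets of $S$ that are not new can all be captured by continuing plan $j-1$, so they contain no conflict either. Thus $S$ is feasible, and by Lemma~\ref{lem:half} all of $S$ can be captured. Plan $j$ is optimal, so
\[
e_j+r_j\le r_{j-1}+\tau_j .
\]
Summing gives $\sum_{j\le n}e_j\le\sum_{j=1}^n\tau_j$. The claim follows from \eqref{eq:rate}.
\end{proof}

\subsection{Performance of the LA policy}

The first bound pays for the overlap between successive planning intervals, as in the shifting technique of Hochbaum and Maass~\cite{HM}.

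\begin{theorem}[LA relative to NCLA]\label{thm:rel}
If $D-\rho>v\pi\rho$, then for all $k$ and $\lambda$,
\[
B_k(a)\le1-\Fc(\textup{LA})\le\Big(1-\frac{v\pi\rho}{D-\rho}\Big)^{-1}B_k(a).
\]
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:main}. The conflicts in Lemma~\ref{lem:tau} lie in $\Pi_I$, where $I=(-h,\Delta]$ has length $H$. The complement of a largest feasible subset of $\Pi_I$ meets them all. By \eqref{eq:sub}, $\E[\tau]\le\lambda HB_k(a)$. Finally, $H/\Delta=(1-h/H)^{-1}$.
\end{proof}

\begin{theorem}[Explicit LA escape fraction]\label{thm:low}
If $D-\rho>v\pi\rho$, then for all $k$ and $\lambda$,
\[
1-\Fc(\textup{LA})\le\frac{a^k}{k!\,(k+1)!}.
\]
As $\lambda\to0$ with the other parameters fixed, both sides are asymptotic to the optimal escape fraction $B_k(a)$.
\end{theorem}
\begin{proof}
By \eqref{eq:order}, a conflict consists of points $(u_i,w_i)$ with
\[
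u_1<\dots<u_{k+1}<u_1+1,\qquad w_1>\dots>w_{k+1}.
\]
The expected number of conflicts with $u_1$ in a given unit interval is therefore $a^{k+1}/(k!\,(k+1)!)$. The last hit time of a conflict differs from $hu_1$ by at most $2h$. By stationarity, the last hit times thus occur at rate $a^{k+1}/(h\,k!\,(k+1)!)$ per unit time. Choosing one target from each conflict gives
\[
\E[\tau]\le\lambda\Delta\,\frac{a^k}{k!\,(k+1)!},
\]
and Lemma~\ref{lem:tau} yields the bound.

Next, $N_k(n)=n!$ for $n\le k$, and $N_k(k+1)=(k+1)!-1$. The power series of $Z_k$ is thus $e^a-a^{k+1}/((k+1)!)^2+O(a^{k+2})$, and
\[
B_k(a)=\frac{Z_k(a)-Z_k'(a)}{Z_k(a)}=\frac{a^k}{k!\,(k+1)!}+O(a^{k+1}).
\]
Since $B_k(a)\le1-\Fc(\textup{LA})$, the last claim follows.
\end{proof}

\section{High Arrival Rate of Targets}\label{sec:high}

Throughout this section, $\rho$, $D$ and $v$ are fixed and $\lambda\to\infty$. We first treat fleets of every size to leading order. We then examine the fleets that capture almost all targets.

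\subsection{Fleets of arbitrary size}

Let $\Phi(\kappa):=2\kappa-\kappa^2$ for $0\le\kappa\le1$, and $\Phi(\kappa):=1$ for $\kappa\ge1$. Up to scaling, this is the integral of the triangular profile that Sj\"ostrand~\cite{Sjo} conjectured for monotone subsequences in a planar domain.

\begin{lemma}[Leading order]\label{lem:bulk}
As $a\to\infty$, we have $c_k(a)/\Phi\big(k/(2\sqrt a)\big)\to1$, uniformly in $k\ge1$.
\end{lemma}
\begin{proof}
Write $\kappa=k/(2\sqrt a)=1/\gamma$. The function $y\mapsto k^{-2}\log Z_k(k^2e^{2y}/4)$ is convex, because $Z_k$ has nonnegative coefficients. By Lemma~\ref{lem:classical}(c), it converges to the differentiable function $f(e^y)$. Its derivative at $y=\log\gamma$ is $\gamma^2c_k(a)/2$. Hence $c_k(a)$ converges to $2f'(\gamma)/\gamma=\Phi(\kappa)$, uniformly for $\kappa$ in compact subsets of $(0,\infty)$.

By Theorem~\ref{thm:main}, $c_k(a)$ is nondecreasing in $k$ and at most one. This covers all $\kappa\ge1$.

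Keeping the $k$ largest of $K\ge k$ disjoint chains shows that $c_k(a)/k$ is nonincreasing in $k$. Fix $\eta\in(0,1)$ and put $K=\lceil2\eta\sqrt a\rceil$. For $\kappa\le\eta$,
\[
\frac{\sqrt a\,c_K(a)}{K}\le\frac{c_k(a)}{2\kappa}\le\sqrt a\,c_1(a)=\frac{I_1(2\sqrt a)}{I_0(2\sqrt a)}\le1 .
\]
The left side tends to $1-\eta/2$, and $\Phi(\kappa)/(2\kappa)$ lies in $[1-\eta/2,1]$. Let $\eta\to0$.
\end{proof}

We now show that any positive warning time suffices to attain this value. Place $M>2h/H$ equally spaced posts on the perimeter. A \emph{formation} specifies the number of vehicles at each post. Consider the pairs $(\phi,\psi)$ of formations for which the fleet can move from $\phi$ at time $0$ to $\psi$ at time $H$. Let $G_{\phi\psi}$ be the largest number of points of $\Pi_{(0,H]}$ that can be captured during such a move.

\begin{algorithm}
\DontPrintSemicolon
Choose in advance a pair $(\phi,\psi)$ that maximizes $\E[G_{\phi\psi}]$, and move to $\phi$.\;
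During the next $H$ time units, move from $\phi$ to $\psi$ while capturing as many targets as possible.\;
Exchange $\phi$ and $\psi$, and return to step 2.\;
\caption{Shuttle policy}\label{algo:shuttle}
\end{algorithm}

The policy is causal, because every target that hits during a move is visible when the move begins. We make no claim about the cost of the offline choice in step 1.

\begin{theorem}[Shuttle capture fraction]\label{thm:shuttle}
Fix any $D>\rho$ and $v>0$. Run the Shuttle policy with $M=\lceil a^{1/6}\rceil$ posts and $\min\{k,\lfloor2\sqrt a\rfloor\}$ of the vehicles. As $\lambda\to\infty$, uniformly in $k\ge1$,
\[
\Fc(\textup{Shuttle})\sim c_k(a)\sim\Phi\Big(\frac{k}{2\sqrt{\pi\lambda\rho}}\Big).
\]
\end{theorem}
\begin{proof}
Since $\Phi(1)=1$, Lemma~\ref{lem:bulk} shows that it suffices to treat $k\le2\sqrt a$. Let $g=\max\E[G_{\phi\psi}]$. By time reversal, $G_{\phi\psi}$ and $G_{\psi\phi}$ have the same law. So the capture fraction is $g/(\lambda H)$.

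Every point of the perimeter is within $\delta=h/M$ of a post. Any $k$ chains with hit times in $(\delta,H-\delta]$ can therefore be followed during a move between some two formations. By \eqref{eq:sub},
\[
\E[\max G_{\phi\psi}]\ge m:=\lambda(H-2\delta)\,c_k(a).
\]
There are at most $e^\Lambda$ pairs of formations, where $\Lambda=2M\log(k+1)$. Lemma~\ref{lem:conc} applies to each $G_{\phi\psi}$. Together with Jensen's inequality, it gives, for $\theta>0$,
\[
\theta m\le\log\sum_{\phi,\psi}\E[e^{\theta G_{\phi\psi}}]\le\Lambda+(e^\theta-1)g .
\]
Since $1-\theta/2\le\theta/(e^\theta-1)\le1$, we obtain $g\ge(1-\theta/2)m-\Lambda/\theta$. The choice $\theta=\sqrt{2\Lambda/m}$ gives $g\ge m-\sqrt{2\Lambda m}$. Thus
\[
\frac{\Fc(\textup{Shuttle})}{c_k(a)}\ge1-\frac{2h}{MH}-\sqrt{\frac{4M\log(k+1)}{\lambda H\,c_k(a)}} .
\]
For large $a$, Lemma~\ref{lem:bulk} gives $c_k(a)\ge k/(4\sqrt a)$ for all $k\le2\sqrt a$. Also $\log(k+1)\le k$. Both error terms are therefore $O(a^{-1/6})$, uniformly in $k$. The ratio is at most one by Theorem~\ref{thm:main}.
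\end{proof}

In particular, the smallest fleet on the perimeter that captures a given fraction $c\in(0,1)$ has size asymptotic to
\[
2\big(1-\sqrt{1-c}\big)\sqrt{\pi\lambda\rho},
\]
whether or not the policy is required to be causal.

\subsection{Fleets of critical size}

When $k\sim2\sqrt a$, Theorem~\ref{thm:shuttle} says only that the escape fraction tends to zero. The exact formula gives its order and its constant. The constant factor in Theorem~\ref{thm:rel} also disappears in this regime, because almost all conflicts consist of nearly simultaneous targets.

\begin{theorem}[Cube-root law for fleet size]\label{thm:TW}
Let $\lambda\to\infty$ with $\rho,D,v$ fixed, and suppose that $(k-2\sqrt a)/a^{1/6}\to z\in\mathbb{R}$. Then
\[
a^{2/3}B_k(a)\to\frac{F_2'(z)}{F_2(z)} .
\]
If $D-\rho>v\pi\rho$, then $a^{2/3}\big(1-\Fc(\textup{LA})\big)$ has the same limit.
\end{theorem}
\begin{proof}
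\emph{The optimum.} Retain each target independently with probability $p$. The retained part of a feasible set is feasible, so Theorem~\ref{thm:main} gives $c_k(pa)\ge c_k(a)$. Thus $B_k$ is nondecreasing. Put $a_y=a+ya^{2/3}$ and
\[
\ell_a(y)=\log\big(e^{-a_y}Z_k(a_y)\big),\qquad|y|<1.
\]
Then $\ell_a'(y)=-a^{2/3}B_k(a_y)$, so $\ell_a$ is concave. We have $(k-2\sqrt{a_y})/a_y^{1/6}\to z-y$. By Lemma~\ref{lem:classical}(a) and (d), $\ell_a(y)\to\log F_2(z-y)$. The derivatives at $y=0$ therefore converge, which is the first claim.

\emph{Conflicts of long duration.} Fix $\epsilon\in(0,1)$. Let $q,q'$ be fixed incomparable points whose hit times differ by $\sigma\ge\epsilon h$. We bound the probability that they lie in a common conflict of $\Pi\cup\{q,q'\}$.

Their positions cut the perimeter into two arcs, of lengths $d_1,d_2>\sigma$ with $d_1+d_2=2h$. Unroll arc $i$ onto an interval of the real line, and use the coordinates $\big((x+t)/(2h),(x-t)/(2h)\big)$, in which $\Pi$ has intensity $a$. Unrolling does not decrease distances. Hence any two incomparable targets on this arc satisfy $|t-t'|<|x-x'|$ and form an increasing pair.

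It follows that the other members of the conflict on arc $i$ form an increasing subset of the rectangle with opposite corners $q$ and $q'$. This rectangle has sides $(d_i\pm\sigma)/(2h)$, so it contains on average
\[
a_i=a\,\frac{d_i^2-\sigma^2}{4h^2}
\]
points. The two rectangles lie over different arcs. The conflict thus requires $L_1+L_2\ge k-1$, where $L_1,L_2$ are independent and $L_i$ has the law of $L(a_i)$. By Lemma~\ref{lem:classical}(b) and the concavity of $d\mapsto\sqrt{d^2-\sigma^2}$,
\[
\E[L_1+L_2]\le\frac{2\sqrt a}{h}\sqrt{h^2-\sigma^2}\le2\sqrt{a(1-\epsilon^2)} .
\]
Choose $\theta>0$ with $(e^\theta-1)\sqrt{1-\epsilon^2}<\theta$. By Lemma~\ref{lem:conc}, the probability in question is at most
\[
\exp\Big(2(e^\theta-1)\sqrt{a(1-\epsilon^2)}-\theta(k-1)\Big).
\]
Since $k\sim2\sqrt a$, this is at most $e^{-b\sqrt a}$ for large $a$, where $b>0$ depends only on $\epsilon$.

\emph{The LA policy.} Consider the conflicts in Lemma~\ref{lem:tau}. Those whose hit times span less than $\epsilon h$ lie in $\Pi_{(-\epsilon h,\Delta]}$. By \eqref{eq:sub}, they are all met by a set of expected size at most $\lambda(\Delta+\epsilon h)B_k(a)$.

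From each of the other conflicts, choose the last target. The number of distinct targets chosen is at most the number of pairs in $\Pi_{(-h,\Delta]}$ that lie in a common conflict and are at least $\epsilon h$ apart in time. By the Mecke formula~\cite[Chapter 4]{LP} and the bound above, this number has mean at most $(\lambda H)^2e^{-b\sqrt a}$. Theorem~\ref{thm:main} and Lemma~\ref{lem:tau} now give
\begin{align*}
B_k(a)&\le1-\Fc(\textup{LA})\\
&\le\Big(1+\frac{\epsilon h}{\Delta}\Big)B_k(a)+\frac{\lambda H^2}{\Delta}e^{-b\sqrt a}.
\end{align*}
Multiply by $a^{2/3}$, let $\lambda\to\infty$, and then let $\epsilon\to0$.
\end{proof}

\section{Numerical Values}\label{sec:num}

For one and two vehicles, \eqref{eq:main} reduces to
\[
c_1(a)=\frac{I_1(2\sqrt a)}{\sqrt a\,I_0(2\sqrt a)},\qquad c_2(a)=\frac{c_1(a)^2}{1-a\,c_1(a)^2}.
\]
The values below are evaluations of the formulas; no simulations were run. The approximation $\Phi$ is already close at $a=4$.

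\begin{center}
\begin{tabular}{l|cccc}
 & $k=1$ & $k=2$ & $k=3$ & $k=4$\\ \hline
$c_k(1)$ & 0.6978 & 0.9489 & 0.9954 & 0.9998\\
$c_k(4)$ & 0.4318 & 0.7330 & 0.9059 & 0.9773\\
$\Phi(k/4)$ & 0.4375 & 0.7500 & 0.9375 & 1
\end{tabular}
\end{center}

For comparison, the one-vehicle bound \eqref{eq:old2} equals $0.537$ at $a=1$ and $0.282$ at $a=4$. As $a\to0$, it allows an escape fraction asymptotic to $a$, whereas Theorem~\ref{thm:low} gives the optimal value $a/2$. As $a\to\infty$, it guarantees a capture fraction asymptotic to $1/\sqrt{\pi a}$, whereas Theorem~\ref{thm:shuttle} gives the optimal value $1/\sqrt a$.

\section{Conclusions and Future Work}\label{sec:conc}

For any number of vehicles on a circular perimeter, the optimal non-causal capture fraction in the RIT problem is the logarithmic derivative of Gessel's determinant. With more than half a lap of warning, the LA policy comes within an explicit factor of the optimal escape fraction. It is also asymptotically optimal at low arrival rates and for fleets of critical size. With any fixed positive warning time, the Shuttle policy attains the optimal capture fraction to leading order at high arrival rates.

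We have not determined the exact causal optimum when both the arrival rate and the warning time are finite. We also do not know whether a causal policy can attain the limit in Theorem~\ref{thm:TW} with at most half a lap of warning. Our upper bound does not apply to vehicles that leave the perimeter, and non-uniform arrival directions would require a different stationary law.

\end{document}
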